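# RECONDITIONING CONVEX PROCESSES AND CONIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

We ask how well conditioned a closed convex process between real Banach spaces can be made by a linear perturbation of norm at most $\varepsilon$. If the range space has dimension $m$, some such perturbation makes the process either surjective or bounded below, with modulus at least $c\varepsilon/m$ for an absolute constant $c>0$. If instead the domain space has dimension $m$, the same bound holds for reflexive range spaces, but for general range spaces the bound is $c\varepsilon/m^{3/2}$. All three orders are sharp. We deduce the same results for Renegar's distance to ill-posedness of a conic linear system.

*Key words.* Condition number, convex process, conic linear system, distance to ill-posedness, Banach–Mazur distance, reflexivity.

**1. Introduction.** A singular matrix is easy to repair. If $A=U|A|$ is a polar decomposition of a square matrix, with $U$ orthogonal, then the smallest singular value of $A+\varepsilon U$ is at least $\varepsilon$. Now let $A$ act between two arbitrary normed spaces of dimension $m$. By the theorem of John (1948) we can make each norm Euclidean at the cost of a factor $\sqrt m$, so there is a map $G$ with

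$$\|G\|\le\varepsilon,\qquad \|(A+G)^{-1}\|^{-1}\ge\varepsilon/m. \tag{1.1}$$

Gluskin (1981) showed that the order $1/m$ cannot be improved, even for $A=0$.

Lewis (1999) extended the perturbation theory of linear operators to *closed convex processes* $\Phi:X\to Y$ between Banach spaces, meaning set-valued maps whose graphs are closed convex cones. He worked with two "norms" of the inverse process, whose reciprocals are

$$\sigma(\Phi)=\|\Phi^{-1}\|^{-1}=\sup\{r\ge0:\ rB_Y\subset\Phi(B_X)\},$$

$$\iota(\Phi)=n(\Phi^{-1})^{-1}=\inf\{\|y\|:\ y\in\Phi(x),\ \|x\|=1\}.$$

Here $B_X$ and $B_Y$ are the closed unit balls. His main theorem identifies $\sigma(\Phi)$ with the distance to nonsurjectivity. His Lemma 2.3 shows that being *bounded below*, $\iota(\Phi)>0$, survives linear perturbations of norm less than $\iota(\Phi)$. We put

$$\rho(\Phi)=\max\{\sigma(\Phi),\iota(\Phi)\}.$$

For the process associated with a conic linear system, this is the distance to ill-posedness of Renegar (1995): see §7.

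These results tell us how small a perturbation can destroy good conditioning. We ask how much good conditioning a small perturbation can create. The answer is the following extension of (1.1). There is an absolute constant $c>0$ such that, for every closed convex process $\Phi:X\to Y$ between real Banach spaces and every $\varepsilon>0$, some $G\in L(X,Y)$ with $\|G\|\le\varepsilon$ satisfies

$$\rho(\Phi+G)\ \ge\ \begin{cases}c\varepsilon/m&\text{if }\dim Y=m,\\ c\varepsilon/m&\text{if }\dim X=m\text{ and }Y\text{ is reflexive},\\ c\varepsilon/m^{3/2}&\text{if }\dim X=m.\end{cases}$$

Each order is sharp. Thus, when the range space is finite-dimensional, arbitrary cones and an arbitrary domain space cost only a constant factor beyond the linear case. The last line may be more surprising. Lewis showed that reflexivity is unnecessary in Renegar's theorem, but here it changes the exponent.

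The closest earlier results are probabilistic. Dunagan, Spielman and Teng (2011) proved that a Gaussian perturbation of a linear program typically has a condition number polynomial in both dimensions and in the inverse size of the perturbation. Amelunxen and Bürgisser (2015) showed that, for any regular cone in Euclidean $\mathbf R^n$, the expected logarithm of the Grassmann condition number of a Gaussian matrix is less than $1.5\ln n+1.5$. Amelunxen and Lotz (2014) studied Gaussian systems with two cones. These works describe typical data, about which we say nothing, but they use Euclidean norms and need both dimensions finite. I know of no earlier bound for general processes that depends on one dimension alone.

Our proofs use the norm duality of Borwein (1983), rank-one perturbations as in Lewis (1999), and several standard results of asymptotic convex geometry. The weights in Lemma 4.1 follow the factorization idea of Lozanovskii (1969), and the counting argument there is in the spirit of Elton (1983). The determinant argument in §5 adapts the method by which Ullrich (2026) compares $s$-numbers and widths of convex sets. The example in §6 combines an argument of Nazarov about curves (see Ghomi and Wenk 2022) with a volume obstruction of the kind found by Ball (1991).

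**2. Rank-one repairs.** Throughout, $X$ and $Y$ are real Banach spaces, and $\Phi:X\to Y$ is a closed convex process with graph $C$. If either space is $\{0\}$ then $\rho(\Phi)=+\infty$, so we may ignore that case. We give $X\times Y$ the maximum norm, and write $|\cdot|$ for the Euclidean norm on $\mathbf R^n$.

The adjoint $\Phi^*:Y^*\to X^*$ is the closed convex process for which $\mu\in\Phi^*(\nu)$ means $\langle\nu,y\rangle\ge\langle\mu,x\rangle$ for all $(x,y)\in C$. We have $(\Phi+G)^*=\Phi^*+G^*$ for $G\in L(X,Y)$. Norm duality (Theorem 10.1 in Borwein 1983; see also (2.1) and (2.5) in Lewis 1999) states that

$$\sigma(\Phi)=\iota(\Phi^*). \tag{2.1}$$

Two implications follow directly from the definition of the adjoint:

$$\bar y+\alpha B_Y\subset\operatorname{cl}\Phi(B_X)\ \Rightarrow\ \alpha\|\nu\|\le\|\mu\|+|\langle\nu,\bar y\rangle|\quad\text{whenever }\mu\in\Phi^*(\nu), \tag{2.2}$$

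$$\bar\mu+\alpha B_{X^*}\subset\Phi^*(B_{Y^*})\ \Rightarrow\ \alpha\|x\|\le\|y\|+|\langle\bar\mu,x\rangle|\quad\text{whenever }y\in\Phi(x). \tag{2.3}$$

By (2.1) and (2.2), we may replace $\Phi(B_X)$ by its closure in the definition of $\sigma$. By (2.3), $\iota(\Phi)\ge\sigma(\Phi^*)$. Hence

$$\rho(\Phi)\ge\rho(\Phi^*). \tag{2.4}$$

We first show that a one-dimensional defect can be repaired at constant cost.

LEMMA 2.5 (EXTRA FUNCTIONAL). *Suppose $f\in B_{X^*}$ and $\alpha>0$ satisfy $\|y\|+|f(x)|\ge\alpha\|x\|$ for all $(x,y)\in C$. Then for some $w\in B_Y$ the map $Gx=-f(x)w$ satisfies $\rho(\Phi+G)\ge\alpha/21$.*

PROOF. Consider the two closed convex sets

$$D_\pm=\operatorname{cl}\{\pm y:\ (x,y)\in C,\ f(x)=\pm1\}.$$

Suppose some $w\in B_Y$ has distance more than $1/10$ from both. By homogeneity, $\|y+Gx\|\ge|f(x)|/10$ on $C$. Hence

$$\alpha\|x\|\le\|y+Gx\|+2|f(x)|\le21\|y+Gx\|,$$

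so $\iota(\Phi+G)\ge\alpha/21$.

Otherwise every point of $B_Y$ is within $1/10$ of $D_+\cup D_-$. We claim that one of the two sets contains a ball $w+\frac1{10}B_Y\subset B_Y$. If $D_+$ does not contain $\frac1{10}B_Y$, some norm-one functional $\varphi$ is at most $1/10$ on $D_+$. Choose $w$ with $\varphi(w)=1/2$ and $\|w\|\le3/5$. The ball $w+\frac15B_Y$ has distance at least $1/5$ from $D_+$, so each of its points is within $1/10$ of $D_-$. Comparing support functions gives $w+\frac1{10}B_Y\subset D_-$, as claimed.

With this $w$, each point of $\frac1{10}B_Y$ is a limit of points $y+Gx$, where $(x,y)\in C$, $|f(x)|=1$ and $\|y\|\le1.1$. Since then $\|x\|\le2.1/\alpha$, we obtain $\sigma(\Phi+G)\ge\alpha/21$. □

LEMMA 2.6 (EXTRA VECTOR). *Suppose $\bar y+\alpha B_Y\subset\Phi(RB_X)$, where $\alpha,R>0$ and $\|\bar y\|\le R$. Then some $G\in L(X,Y)$ with $\|G\|\le1$ satisfies $\rho(\Phi+G)\ge\alpha/(21R)$.*

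PROOF. By (2.2), Lemma 2.5 applies to $\Phi^*$, with the functional $\bar y/R$ and the constant $\alpha/R$. The resulting perturbation is the adjoint of a map $x\mapsto-\langle w,x\rangle\bar y/R$, with $w\in B_{X^*}$. Now use (2.4). □

Notice that $\rho(t\Phi)=t\rho(\Phi)$ for $t>0$. To prove a bound $c\varepsilon m^{-a}$ for all processes, it therefore suffices to find perturbations whose norm is at most an absolute constant and for which $\rho(\Phi+G)$ is at least a positive absolute constant times $m^{-a}$.

**3. Euclidean structures.** In this section and the next, $\dim Y=m$.

A *$k$-seminorm* on a normed space is a seminorm $p\le\sqrt k\,\|\cdot\|$ whose square is a quadratic form. Each subspace $E$ of dimension at most $k$ has an associated $k$-seminorm $p_E$, defined on the whole space, with

$$p_E\ge\|\cdot\|\quad\text{on }E.$$

Indeed, John's theorem gives functionals $f_i\in B_{E^*}$ and weights $c_i\ge0$ of sum $\dim E$ with $\sum c_if_i^2\ge\|\cdot\|^2$ on $E$. We extend each $f_i$ by the Hahn–Banach theorem.

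In particular $Y$ has a Euclidean norm $q$ satisfying

$$\sqrt m\,\|y\|\le q(y)\le m\|y\|.$$

Thus if $p$ is a $k$-seminorm on $X$, then

$$q(Gx)\le p(x)\ \text{ for all }x\quad\Rightarrow\quad\|G\|\le\sqrt{k/m}. \tag{3.1}$$

We write $X_p$ for the Hilbert space obtained by completing $X/\ker p$, and $H_p$ for the Hilbert sum of $X_p$ and $(Y,q)$. Its norm is $J_p(x,y)=(p(x)^2+q(y)^2)^{1/2}$. For a map $G$ as in (3.1), the map $T_G(x,y)=y+Gx$ acts from $H_p$ to $(Y,q)$ with norm at most $\sqrt2$.

LEMMA 3.2 (POLAR DECOMPOSITION). *For each subspace $V\subset H_p$ of dimension at most $m$ there is a linear map $G:X\to Y$ with $q\circ G\le p$ and $q(T_Gv)\ge J_p(v)$ for all $v\in V$.*

PROOF. Choose an orthonormal basis $(v_i)$ of $V$ diagonalizing the form $p(x)^2$, and hence also $q(y)^2$. We can write $v_i=(a_ix_i,b_iy_i)$, with $a_i,b_i\ge0$ and $a_i^2+b_i^2=1$. Here the $x_i$ with $a_i>0$ are orthonormal in $X_p$, and since $\dim V\le m$ we can take all the $y_i$ orthonormal in $(Y,q)$. Map those $x_i$ to $y_i$, and their orthogonal complement in $X_p$ to $0$. The resulting $G$ satisfies $T_Gv_i=(a_i+b_i)y_i$, and $a_i+b_i\ge1$. □

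Our next step shows that a sufficiently nondegenerate parallelepiped in the graph can be mapped onto a ball. We use three standard facts.

- Every $d$-dimensional linear section of $[-1,1]^N$ has volume at least $2^d$ (Vaaler 1979).
- The spherical average of the support function of a convex body $Z$ in a $d$-dimensional Euclidean space with unit ball $B$ is at least $(\operatorname{vol}Z/\operatorname{vol}B)^{1/d}$. This is Urysohn's inequality.
- Suppose a norm on that space is at most the Euclidean norm and has spherical average $M$. If $m\le c_0M^2d$, then on some $m$-dimensional subspace it is at least $M/2$ times the Euclidean norm. Here $c_0>0$ is absolute. This is Milman's form of Dvoretzky's theorem.

For the last two, see Artstein-Avidan, Giannopoulos and Milman (2015).

LEMMA 3.3 (LARGE PARALLELEPIPEDS). *For each $\beta\in(0,1]$ there is a constant $\gamma\in(0,1)$, depending only on $\beta$, with the following property. Let $N\ge m/\gamma$ and $0<s\le1$. Suppose $z_0,\dots,z_N\in X\times Y$ satisfy $\|z_0\|\le2$ and*

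$$z_0+\sum_{j=1}^Na_jz_j\in C\quad\text{for all }a\in[-1,1]^N.$$

*Suppose also that some $N$-seminorm $\hat p$ on $X\times Y$ satisfies*

$$\hat p\Big(\sum_{j=1}^Na_jz_j\Big)\ge\frac{s\beta}{\sqrt N}|a|$$

*on a subspace $L\subset\mathbf R^N$ of dimension at least $\beta N$. Then there exist $G$ and $\bar y$ with*

$$\|G\|\le\sqrt{2N/m},\qquad\|\bar y\|\le2+2\|G\|,\qquad\bar y+(\gamma s/m)B_Y\subset(\Phi+G)(3B_X).$$

PROOF. Put $\kappa=\beta^{3/2}/6$ and $\gamma=\frac12\min\{\beta,\kappa,c_0\kappa^2\beta\}$. Let $L'$ consist of those $a\in L$ for which $\sum a_jz_j$ has the form $(Sa,0)$. Its dimension $d$ is at least $\beta N-m\ge\beta N/2$.

With $E=S(L')$, define a $2N$-seminorm on $X$ by $p(x)^2=\hat p(x,0)^2+p_E(x)^2$. In $L'$, consider the bodies

$$Q=L'\cap[-1,1]^N,\qquad\mathcal E=\{a:\ p(Sa)\le s\},\qquad Z=Q\cap\mathcal E.$$

By hypothesis, $Q+\mathcal E$ lies in the Euclidean ball of radius $2\sqrt N/\beta$. Both $Q$ and $\mathcal E$ are symmetric and convex, so by the Brunn–Minkowski inequality the convolution of their indicator functions is largest at $0$. Integrating it gives

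$$\frac{\operatorname{vol}Z}{\operatorname{vol}\mathcal E}\ge\frac{\operatorname{vol}Q}{\operatorname{vol}(Q+\mathcal E)}\ge2^d\Big(\frac{2\sqrt N}{\beta}\sqrt{\frac{2\pi e}{d}}\Big)^{-d}\ge\kappa^d.$$

Now give $L'$ the Euclidean structure with unit ball $\mathcal E$. The support function of $Z$ is at most the Euclidean norm and has spherical average at least $\kappa$. Since $m\le c_0\kappa^2d$, the orthogonal projection of $Z$ onto some $m$-dimensional subspace $F$ contains $(\kappa/2)(\mathcal E\cap F)$.

Define $G$ by projecting $X_p$ orthogonally onto the image of $S(F)$, and then mapping isometrically onto $(Y,q)$. By (3.1), $\|G\|\le\sqrt{2N/m}$. The set $GS(Z)$ contains $\{q\le s\kappa/2\}$, and hence $(\gamma s/m)B_Y$. For $a\in Z$ we have $z_0+(Sa,0)\in C$ and $\|Sa\|\le p(Sa)\le1$. So we can take $\bar y=T_Gz_0$. □

**4. Finite-dimensional range.** Fix $\theta=10^{-3}$, an integer $N\ge\max\{m,2\}$, and $\eta>0$.

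A *balanced vector* is a random element $v=(x,y)$ of $C$, taking finitely many values, such that $\|x\|=1$ always and $\|\mathbb Ev\|\le\eta$. A mixture of finitely many balanced vectors is balanced. We call $v$ *spread* if independent copies $v_j=(x_j,y_j)$ satisfy

$$\mathbb P\Big\{\operatorname{dist}\big(x_1,\operatorname{span}\{x_2,\dots,x_N\}\big)\ge\theta/\sqrt N\Big\}\ge\theta.$$

We shall see that if no perturbation makes $\Phi$ well bounded below, then balanced vectors are plentiful. If one of them is spread, the graph contains a large parallelepiped. If none is, it contains a large $m$-dimensional ellipsoid.

In the first case, the difficulty is that $v_1+\dots+v_N$ may be very long. We shorten it by introducing weights. When the weights are forced to be small, the functionals responsible supply the seminorm we need.

LEMMA 4.1 (SPREAD VECTORS). *There is an absolute constant $\beta\in(0,1)$ with the following property. If $N\eta\le10^{-10}$ and some balanced vector is spread, then there exist $z_0,\dots,z_N$, $\hat p$ and $L$ satisfying the conditions on them in Lemma 3.3, with $s=1$.*

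PROOF. *Choice of weights.* Let $\mathcal F$ be the set of functionals on $X\times Y$ of norm at most $1$ that are nonnegative on $C$. By the Hahn–Banach theorem,

$$\psi(z):=\inf_{k\in C}\|z+k\|=\max_{f\in\mathcal F}f(z).$$

Let $v_1,\dots,v_N$ be independent copies of the spread vector. For each subset $A\subset\{1,\dots,N\}$, choose $w^A\in(0,1]^A$ minimizing

$$\psi\Big(\sum_{j\in A}w_jv_j\Big)-\frac1N\sum_{j\in A}\ln w_j.$$

The optimality conditions give $f^A\in\mathcal F$, attaining the maximum that defines $\psi(\sum w^A_jv_j)$, such that

$$w^A_jf^A(v_j)\le1/N\quad(j\in A),\qquad\text{with equality if }w^A_j<1. \tag{4.2}$$

In particular $\psi(\sum w^A_jv_j)\le1$. We make these choices depend only on $A$ and $(v_j)_{j\in A}$, and we put $w_j^A=0$ for $j\notin A$.

Now let $A$ be a uniformly random subset, and write $\mathbb E_A$ for the average over $A$ alone. Define

$$w_j=\mathbb E_Aw^A_j,\qquad z_j=w_jv_j,\qquad\Lambda=\mathbb E_A\sum_{j\notin A}f^A(v_j).$$

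By convexity $\psi(\sum z_j)\le1$, so some $k\in C$ makes $z_0=k+\sum z_j$ satisfy $\|z_0\|\le2$. Clearly $z_0+\sum a_jz_j\in C$ for all $a\in[-1,1]^N$.

*Choice of sample.* We have $\Lambda\ge0$. For $j\notin A$ the functional $f^A$ is independent of $v_j$, so $\mathbb E\Lambda\le N\eta$. Let $I$ be the set of indices $j$ such that $x_j$ has distance at least $\theta/\sqrt N$ from the span of the other $x_i$. Then $\mathbb E|I|\ge\theta N$, so $|I|\ge\theta N/2$ with probability at least $\theta/2$. By Markov's inequality we can fix a sample with

$$|I|\ge\theta N/2,\qquad\Lambda\le4N\eta/\theta\le\theta/256.$$

It remains to find $\hat p$ and $L$. We shall take $\beta\le\theta/8$.

*Large weights.* Suppose $w_j\ge1/8$ for at least half of the indices in $I$. For each such $j$, choose $g_j\in B_{X^*}$ vanishing at the other $x_i$, with $g_j(x_j)\ge\theta/\sqrt N$. Then $\hat p(x,y)^2=\sum g_j(x)^2$ and the corresponding coordinate subspace $L$ have the required properties.

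*Small weights.* Otherwise $I'=\{j\in I:\ w_j<1/8\}$ has $n\ge\theta N/4$ elements. Define an $N$-seminorm $\hat p$, and a vector $F\in\mathbf R^{I'}$ depending on $A$, by

$$\hat p(z)^2=N\,\mathbb E_Af^A(z)^2,\qquad F_j=Nf^A(z_j)\ge0.$$

For $a\in\mathbf R^{I'}$ we have $\hat p(\sum a_jz_j)^2=\mathbb E_A\langle a,F\rangle^2/N$. Let $L$ be spanned by the eigenvectors of $\mathbb E_AFF^{\mathsf T}$ with eigenvalue at least $\beta^2$. It suffices to prove $\dim L\ge\beta N$.

Suppose not. Let $\tilde F$ be the orthogonal projection of $F$ onto $L$, and put $D=\{j\in I':\ \tilde F_j>1/16\}$. We show that $D$ is strongly correlated with $A$, using three estimates.

First, $\mathbb E_A|F-\tilde F|^2\le\beta^2n$. So on average at most $1024\beta^2n$ indices have $|F_j-\tilde F_j|\ge1/32$.

Second, given $j\in A$, the weight $w_j^A$ has conditional mean $2w_j$. For $j\in I'$ it therefore satisfies $w^A_j\le8w_j<1$ with conditional probability at least $3/4$, and then (4.2) gives $F_j=w_j/w^A_j\ge1/8$. So on average at least $3n/8$ indices $j\in I'\cap A$ have $F_j\ge1/8$.

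Third, on average at most $32\cdot N\Lambda/8\le n/16$ indices $j\in I'\setminus A$ have $F_j>1/32$.

Together these give

$$\mathbb E_A\big(|D\cap A|-|D\setminus A|\big)\ge\frac{3n}8-\frac n{16}-2048\beta^2n\ge\frac n4\ge\frac{\theta N}{16}. \tag{4.3}$$

On the other hand, $D$ belongs to the fixed family of sets $\{j:\ u_j>1/16\}$, for $u\in L$. After shrinking $u$ slightly, each such set corresponds to an open cell in an arrangement of at most $N$ affine hyperplanes in $L$. So the family has at most $\sum_{i\le\beta N}\binom Ni\le(e/\beta)^{\beta N}$ members.

For a fixed set $D$, the quantity $|D\cap A|-|D\setminus A|$ is a sum of at most $N$ independent random signs. The expected maximum of $M$ such sums is at most $\sqrt{2N\ln M}$. Thus the left-hand side of (4.3) is at most $N\sqrt{2\beta\ln(e/\beta)}$. This contradicts (4.3) if $\beta$ is a small enough absolute constant. □

We turn to the second case.

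LEMMA 4.4 (CONCENTRATED VECTORS). *Suppose $N\eta\le\theta$ and no balanced vector is spread. Suppose also that for each $G$ with $\|G\|\le\sqrt{N/m}$, some balanced vector always satisfies $\|y+Gx\|\le\theta/m$. Then there exist $G$ and $\bar y$ with*

$$\|G\|\le\sqrt{2N/m},\qquad\|\bar y\|\le1+\|G\|,\qquad\bar y+(1/m)B_Y\subset(\Phi+G)(2B_X).$$

PROOF. *A common seminorm.* Take independent copies of a balanced vector, and let $E=\operatorname{span}\{x_2,\dots,x_N\}$. With probability more than $1-\theta$ there is a point $x'\in E$ with $\|x_1-x'\|<\theta/\sqrt N$. Then $p_E(x_1)\ge\|x'\|-\theta\ge1-2\theta$. By concavity, the $N$-seminorm $p$ obtained by averaging $p_E^2$ over $E$ satisfies

$$\mathbb E\min\{p(x)^2,1\}\ge(1-\theta)(1-2\theta)^2\ge1-5\theta. \tag{4.5}$$

The squares of $N$-seminorms form a convex set, compact under pointwise convergence. The left-hand side of (4.5) is concave and continuous in $p^2$, and affine in the law of $v$. By the minimax theorem of Fan (1953), a single $N$-seminorm $p$ satisfies (4.5) for all balanced vectors.

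We fix this $p$ and work in $H_p$, writing $J=J_p$. For a balanced vector $v$, let $\hat v$ be the image in $H_p$ of $v/\max\{1,J(v)\}$. The operator $W_v=\mathbb E\,\hat v\otimes\hat v$ is positive semidefinite and of finite rank, and

$$1-5\theta\le\operatorname{tr}W_v=\mathbb EJ(\hat v)^2\le1. \tag{4.6}$$

*An extremal vector.* Put $\tau=\theta/N$, $t=\theta\tau/3$, and $h(\lambda)=\tau\lambda/(\tau+\lambda)$. Choose a balanced vector $v$ for which $\operatorname{tr}h(W_v)$ is within $t^2/\tau$ of its supremum. Write $W=W_v$ and $\mathcal R=(\tau+W)^{-1}$.

For any other balanced vector $v'$, put $\Delta=t(W_{v'}-W)$. Then $W+\Delta$ comes from a mixture of $v$ and $v'$, and $\operatorname{tr}\Delta^2\le2t^2$. The resolvent identity gives

$$\operatorname{tr}h(W+\Delta)-\operatorname{tr}h(W)=\tau^2\operatorname{tr}\big(\mathcal R\Delta\mathcal R-\mathcal R\Delta(\tau+W+\Delta)^{-1}\Delta\mathcal R\big)\ge\tau^2\operatorname{tr}(\mathcal R^2\Delta)-2t^2/\tau.$$

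Our choice of $v$ therefore implies

$$\tau^2\operatorname{tr}(\mathcal R^2W_{v'})\le\tau^2\operatorname{tr}(\mathcal R^2W)+\theta. \tag{4.7}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$. For any subspace $F\subset H_p$ of dimension at most $2N$, we have $\sum_{i>2N}\lambda_i\le\mathbb E\operatorname{dist}(\hat v,F)^2$. Take independent copies of $v$, let $F$ be the image of $\operatorname{span}\{x_2,\dots,x_N\}\times Y$, and average. Since $v$ is not spread, we obtain $\sum_{i>2N}\lambda_i\le\theta^2+\theta$. Hence

$$\tau^2\operatorname{tr}(\mathcal R^2W)\le\sum_i\min\{\lambda_i,\tau\}\le2N\tau+2\theta=4\theta.$$

Let $V$ be spanned by the eigenvectors of $W$ with eigenvalue at least $\tau$. On $V^\perp$ we have $\tau^2\mathcal R^2\ge1/4$. So by (4.7), every balanced vector $v'$ satisfies

$$\mathbb E\operatorname{dist}(\hat v',V)^2\le20\theta. \tag{4.8}$$

We claim that $\dim V>m$. Otherwise apply Lemma 3.2 (polar decomposition) to $V$. The resulting $G$ has norm at most $\sqrt{N/m}$, so by hypothesis some balanced vector $v'$ always satisfies $q(T_G\hat v')\le\theta$. The projection of $\hat v'$ onto $V$ then has norm at most $\theta+\sqrt2\operatorname{dist}(\hat v',V)$. Thus (4.8) gives

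$$\big(\mathbb EJ(\hat v')^2\big)^{1/2}\le\theta+(1+\sqrt2)\sqrt{20\theta}<1/2,$$

contradicting (4.6).

*The ellipsoid.* Let $V_0\subset V$ be spanned by $m$ of the eigenvectors. For $u\in V_0$ define

$$\varphi_u=\frac{\langle W^{-1}u,\hat v\rangle}{\max\{1,J(v)\}},\qquad Su=\mathbb E(\varphi_uv)\in X\times Y,$$

where the inverse is taken on $V_0$. The image of $Su$ in $H_p$ is $u$, and $|\varphi_u|\le J(u)/\tau$. The point $z_0=\mathbb Ev/\tau$ has norm at most $N\eta/\theta\le1$, and

$$z_0+Su=\mathbb E\big((1/\tau+\varphi_u)v\big)\in C\quad\text{whenever }J(u)\le1.$$

Finally, let $E\subset X$ be the set of first components of $S(V_0)$, and put $p'=(p^2+p_E^2)^{1/2}$. This is a $2N$-seminorm. Apply Lemma 3.2 to the image of $S(V_0)$ in $H_{p'}$. We obtain a map $G$ with $\|G\|\le\sqrt{2N/m}$ such that $q(T_GSu)\ge J_{p'}(Su)\ge J(u)$.

In particular $T_GS:V_0\to Y$ is injective, and hence bijective. Each point of $(1/m)B_Y$ therefore equals $T_GSu$ for some $u$ with $J_{p'}(Su)\le1$. For this $u$ we have $z_0+Su\in C$, and the first component of $Su$ has norm at most $1$. So we can take $\bar y=T_Gz_0$. □

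We now assemble these lemmas into our main result.

THEOREM 4.9 (FINITE-DIMENSIONAL RANGE). *There is an absolute constant $c\in(0,1)$ with the following property. For any real Banach spaces $X$ and $Y$ with $\dim Y=m\ge1$, any closed convex process $\Phi:X\to Y$ and any $\varepsilon>0$, some $G\in L(X,Y)$ satisfies*

$$\|G\|\le\varepsilon,\qquad\rho(\Phi+G)\ge c\varepsilon/m.$$

PROOF. Take $\beta$ from Lemma 4.1 and the corresponding $\gamma$ from Lemma 3.3, decreased if necessary so that $\gamma\le10^{-10}$. Put

$$N=\lceil1/\gamma\rceil m,\qquad R=\sqrt{N/m},\qquad\eta=\gamma/N,\qquad\delta=\eta/(3R).$$

Thus $R$ and $m\delta$ are absolute constants, and $\delta\le\theta/m$.

Suppose first that some $G$ with $\|G\|\le R$ and some $f\in B_{X^*}$ satisfy

$$\|y+Gx\|+|f(x)|\ge\delta\|x\|\quad\text{for all }(x,y)\in C.$$

Then Lemma 2.5 (extra functional), applied to $\Phi+G$, gives a total perturbation of norm at most $R+1$ after which $\rho\ge\delta/21$.

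Otherwise, fix any $G$ with $\|G\|\le R$. Consider the points $(x,y)\in C$ with $\|x\|=1$ and $\|y+Gx\|<\delta$. Each $f\in B_{X^*}$ satisfies $|f(x)|<\delta$ at one of them. By the Hahn–Banach theorem, some convex combination of their first components has norm at most $2\delta$. The same combination of their second components has norm at most $\delta+2R\delta\le\eta$. The coefficients thus define a balanced vector always satisfying $\|y+Gx\|<\delta$.

If no balanced vector is spread, Lemma 4.4 now applies. If one is spread, Lemmas 4.1 and 3.3 apply. In either case we obtain $G$ and $\bar y$ with

$$\|G\|\le2R,\qquad\|\bar y\|\le6R,\qquad\bar y+(\gamma/m)B_Y\subset(\Phi+G)(6RB_X).$$

Lemma 2.6 (extra vector) gives a total perturbation of norm at most $2R+1$ after which $\rho\ge\gamma/(126Rm)$. Scaling completes the proof. □

NOTES. (1). Some dimension restriction is necessary. By Pitt's theorem every bounded linear map $G:\ell_2\to\ell_1$ is compact, so the process $\Phi=0$ between these spaces has $\rho(\Phi+G)=0$ for all $G$.

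(2). The proof is not an algorithm, and I have made no attempt to optimize $c$.

**5. Finite-dimensional domain.** When $\dim X=m$, it is natural to apply Theorem 4.9 to $\Phi^*$. The perturbation it provides is the adjoint of a map into $Y^{**}$, which need not take its values in $Y$. The following lemma gives a way around this difficulty.

LEMMA 5.1 (DETERMINANTS). *Let $\Sigma$ be a set of unit vectors in $Y^*$, and let $N\ge2$ be an integer. Then one of the following holds.*

(i) *There are points $\nu_1,\dots,\nu_N\in\Sigma$ and an $N$-seminorm $p$ on $Y^*$ such that $p(\sum a_j\nu_j)\ge|a|/20$ on a subspace of $\mathbf R^N$ of dimension at least $N/2$.*

(ii) *There is a finite-dimensional subspace $Y_0\subset Y$ such that $\|\nu|_{Y_0}\|\ge1/(7\sqrt N)$ for all $\nu\in\Sigma$.*

PROOF. We may assume $\Sigma\ne\emptyset$. Put $D_0=1$, and for $k\ge1$ let

$$D_k=\sup|\det(U\nu_1,\dots,U\nu_k)|,$$

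over points $\nu_j\in\Sigma$ and weak\*-continuous linear maps $U:Y^*\to\mathbf R^k$ of norm at most $\sqrt k$. These numbers are finite, and $D_1=1$. Choose $k\in\{0,\dots,N\}$ maximizing $4^kD_k$, so $k\ge1$. Then choose $U$ and $\nu_1,\dots,\nu_k$ whose matrix $M=(U\nu_1,\dots,U\nu_k)$ satisfies $|\det M|\ge D_k/2>0$.

Suppose $k=N$. Composing $U$ with an orthogonal projection shows that any $N-1$ columns of $M$ span a parallelepiped of volume at most

$$\Big(\frac N{N-1}\Big)^{(N-1)/2}D_{N-1}\le4\sqrt e\,D_N.$$

So each column has distance at least $1/(8\sqrt e)\ge1/14$ from the span of the others. Equivalently, each row of $M^{-1}$ has norm at most $14$. Hence at most $N/2$ singular values of $M^{-1}$ exceed $20$, and (i) holds with $p(\nu)=|U\nu|$.

Suppose $k<N$. Let $\nu\in\Sigma$ and $a=M^{-1}U\nu$. For $y\in B_Y$, append the coordinate $\langle\cdot,y\rangle$ to $U$, and append $\nu$ to the list of points. The new determinant is $\det M\cdot\langle\nu-\sum a_j\nu_j,y\rangle$. Its absolute value is at most $D_{k+1}\le D_k/4$, so

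$$\Big\|\nu-\sum a_j\nu_j\Big\|\le1/2.$$

Next, for a unit vector $u\in\mathbf R^k$ and $y\in B_Y$, replace $U$ by $(I-uu^{\mathsf T})U+\langle\cdot,y\rangle u$. This map has norm at most $\sqrt{k+1}$, so the new determinant has absolute value at most $\sqrt e\,D_k$. That determinant equals $\det M\cdot\langle\sum(M^{-1}u)_j\nu_j,y\rangle$. By homogeneity we deduce

$$\Big\|\sum a_j\nu_j\Big\|\le2\sqrt e\,|Ma|=2\sqrt e\,|U\nu|.$$

The last two displays give $|U\nu|\ge1/(4\sqrt e)\ge1/7$. Let $Y_0$ be spanned by the $k$ points of $Y$ defining $U$. By the Hahn–Banach theorem $|U\nu|\le\sqrt N\,\|\nu|_{Y_0}\|$, so (ii) holds. □

THEOREM 5.2 (FINITE-DIMENSIONAL DOMAIN). *There is an absolute constant $c'>0$ with the following property. For any real Banach spaces $X$ and $Y$ with $\dim X=m\ge1$, any closed convex process $\Phi:X\to Y$ and any $\varepsilon>0$, some $G\in L(X,Y)$ satisfies*

$$\|G\|\le\varepsilon,\qquad\rho(\Phi+G)\ge c'\varepsilon/m^{3/2}.$$

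*If $Y$ is reflexive, we can replace $m^{3/2}$ by $m$.*

PROOF. If $Y$ is reflexive, every map in $L(Y^*,X^*)$ is an adjoint. So we can apply Theorem 4.9 to $\Phi^*$ and use (2.4).

In general, take $\gamma$ from Lemma 3.3 with $\beta=1/20$, and put $N=\lceil1/\gamma\rceil m$. We apply Lemma 5.1 to

$$\Sigma=\{\nu\in Y^*:\ \|\nu\|=1,\ \Phi^*(\nu)\cap B_{X^*}\ne\emptyset\}.$$

In case (i), choose $\mu_j\in\Phi^*(\nu_j)\cap B_{X^*}$. Lemma 3.3 applies to the process $\Phi^*$, with

$$z_j=(\nu_j,\mu_j)/N,\qquad z_0=\sum_{j=1}^N z_j,\qquad\hat p(\nu,\mu)=p(\nu),\qquad s=1/\sqrt N.$$

It gives $\Gamma\in L(Y^*,X^*)$ and $\bar\mu\in X^*$, with norms at most an absolute constant $R\ge3$, such that

$$\bar\mu+\alpha B_{X^*}\subset(\Phi^*+\Gamma)(3B_{Y^*}),\qquad\alpha=\gamma/(m\sqrt N).$$

Choose a polytope between $\bar\mu+(\alpha/2)B_{X^*}$ and $\bar\mu+\alpha B_{X^*}$. Choose preimages of its vertices in $3B_{Y^*}$, and let $E\subset Y^*$ be their span.

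By the principle of local reflexivity (Johnson, Rosenthal and Zippin 1971), the finite-dimensional space $\Gamma^*(X)\subset Y^{**}$ has a linear map into $Y$, of norm at most $2$, that preserves the pairing with $E$. Composing it with $\Gamma^*$ gives $G\in L(X,Y)$ with $\|G\|\le2R$ and $G^*=\Gamma$ on $E$. By convexity,

$$\bar\mu+(\alpha/2)B_{X^*}\subset(\Phi+G)^*(RB_{Y^*}).$$

By (2.3) and Lemma 2.5, a further perturbation of norm at most $1$ gives $\rho\ge\alpha/(42R)$.

In case (ii), homogeneity shows

$$\|\nu\|\le7\sqrt N\,\|\nu|_{Y_0}\|+\|\mu\|\quad\text{whenever }\mu\in\Phi^*(\nu). \tag{5.3}$$

Define a convex process $\Psi:Y_0^*\to X^*$ with graph $\{(\nu|_{Y_0},\mu):\ \mu\in\Phi^*(\nu)\}$. It is closed, by (5.3), weak\* compactness, and the weak\* closedness of the graph of $\Phi^*$. Since $Y_0$ is finite-dimensional, Theorem 4.9 gives $G\in L(X,Y_0)$ with $\|G\|\le1$ and $\rho(\Psi+G^*)\ge c/m$. Regarding $G$ as a map into $Y$, we deduce from (5.3) that

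$$\|\nu\|\le8\sqrt N\,\|\nu|_{Y_0}\|+\|\mu'\|\quad\text{whenever }\mu'\in(\Phi+G)^*(\nu).$$

If $\iota(\Psi+G^*)\ge c/m$, then every such pair has $\|\nu|_{Y_0}\|\le(m/c)\|\mu'\|$. If $\sigma(\Psi+G^*)\ge c/m$, then every $\mu'\in X^*$ belongs to such a pair with $\|\nu|_{Y_0}\|\le(2m/c)\|\mu'\|$. In either event (2.4) gives

$$\rho(\Phi+G)\ge\rho((\Phi+G)^*)\ge c/(17m\sqrt N).$$

Since $N/m$ is an absolute constant, scaling completes the proof. □

**6. Sharpness.** By Gluskin (1981), there is an absolute constant $c_1>0$ such that, for each $m$, some $m$-dimensional spaces $X$ and $Y$ satisfy

$$\|G\|\,\|G^{-1}\|\ge c_1m\quad\text{for all invertible }G\in L(X,Y). \tag{6.1}$$

The process $\Phi=0$ then has $\rho(\Phi+G)\le\|G\|/(c_1m)$ for all $G$. So the order $1/m$ is sharp both in Theorem 4.9 and in the reflexive case of Theorem 5.2.

The remaining exponent needs a cone. For $y\in\ell_1$ write $s_n(y)=\sum_{i\ge n}y_i$, and define

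$$K=\{y\in\ell_1:\ s_n(y)\ge0\text{ for all }n\ge1\}.$$

THEOREM 6.2 (NONREFLEXIVE RANGE). *There is an absolute constant $c_2>0$ such that, for each $m\ge1$, some $m$-dimensional space $X$ has the following property. The process $\Phi:X\to\ell_1$ with constant value $K$ satisfies*

$$\sigma(\Phi+G)=0,\qquad\iota(\Phi+G)\le\frac{\|G\|}{c_2m^{3/2}}\qquad\text{for all }G\in L(X,\ell_1).$$

PROOF. By Kashin (1977), there are unit vectors $u_1,\dots,u_{2m}\in\mathbf R^m$, forming two orthonormal bases, such that

$$\sum_i|\langle g,u_i\rangle|\ge c_3\sqrt m\,|g|\quad\text{for all }g\in\mathbf R^m,$$

where $c_3>0$ is absolute. Let $X$ be $\mathbf R^m$ with unit ball $\operatorname{conv}\{\pm u_i\}$.

Write $Gx=(\langle g_n,x\rangle)_{n\ge1}$. Summing the inequalities $\|Gu_i\|\le\|G\|$ gives

$$\ell:=\sum_n|g_n|\le2\sqrt m\,\|G\|/c_3.$$

The points $\varphi_n=\sum_{i\ge n}g_i$ are the vertices of a polygonal curve of length $\ell$ converging to $0$, and $s_n(Gx)=\langle\varphi_n,x\rangle$. On the set $(\Phi+G)(B_X)$, the norm-one functional $s_n$ is at least $-|\varphi_n|$, which tends to $0$. Hence $\sigma(\Phi+G)=0$.

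For $x\in X$, put $t(x)=\sup_n|\langle\varphi_n,x\rangle|$. Define $y$ from $Gx$ by replacing the first $M-1$ coordinates by $0$ and the $M$th by $2t(x)$. Then $y-Gx\in K$, and $\|y\|\to2t(x)$ as $M\to\infty$. Thus

$$\iota(\Phi+G)\le2t(x)/\|x\|\qquad(x\ne0). \tag{6.3}$$

The cases $m=1$ and $G=0$ are immediate, so we exclude them. Following Nazarov, cut the curve into $k=\lfloor m/2\rfloor\ge m/3$ arcs of equal length. Choose a subspace $L$ of dimension $d=m-k$ orthogonal to their initial points.

For $x\in L$, let $V_i(x)$ be the total variation of $\langle\cdot,x\rangle$ along the $i$th arc. Then $t(x)\le\max_iV_i(x)$. Each $V_i$ is a seminorm, with mean at most $\ell/k$ under the standard Gaussian measure on $L$. So each set $\{V_i\le2\ell/k\}$ has Gaussian measure at least $1/2$.

By the Gaussian correlation inequality (Royen 2014), the Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. The intersection $Z$ of our $k$ sets therefore has volume at least $(2\pi)^{d/2}2^{-k}\ge1$.

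On the other hand, $B_X\cap L$ lies in the orthogonal projection of $B_X$ onto $L$. That projection is covered by the simplices spanned by $0$ and $d$ of the $4m$ projected points $\pm u_i$. Since $m\le2d$,

$$\operatorname{vol}(B_X\cap L)\le\binom{4m}d\frac1{d!}\le\Big(\frac{4e^2m}{d^2}\Big)^d<\Big(\frac{60}d\Big)^d.$$

So some $x\in Z$ has $\|x\|\ge d/60\ge m/120$, while $t(x)\le6\ell/m$. Now (6.3) gives $\iota(\Phi+G)\le1440\,\ell/m^2$, and the result follows. □

NOTE. Our bounds are sharp over all spaces of the given dimension. We have not determined the best bound for any one prescribed space.

**7. Distance to ill-posedness.** Let $K_X\subset X$ and $K_Y\subset Y$ be closed convex cones. For $A\in L(X,Y)$ and $b\in Y$, consider the system

$$b-Ax\in K_Y,\qquad x\in K_X. \tag{7.1}$$

We measure data by $\|(A,b)\|=\max\{\|A\|,\|b\|\}$. Renegar's *distance to ill-posedness* $\rho(A,b)$ is the distance to the inconsistent systems if (7.1) is consistent, and the distance to the consistent systems otherwise. His *condition number* is $\|(A,b)\|/\rho(A,b)$.

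As in Lewis (1999), give $X\times\mathbf R$ the norm $\|x\|+|t|$, and put

$$\Phi_{A,b}(x,t)=Ax-tb+K_Y\qquad(x\in K_X,\ t\ge0),$$

with empty values elsewhere. Linear perturbations of this process correspond isometrically to perturbations of $(A,b)$. By Theorem 2.8 and Lemma 3.2 of that paper, the distance to inconsistency is $\sigma(\Phi_{A,b})$.

The distance to consistency is $\iota(\Phi_{A,b})$; compare Freund and Vera (1999). To see this, note that a perturbation $G$ makes the system consistent exactly when $-G(x,t)\in\Phi_{A,b}(x,t)$ for some $x$ and some $t>0$. This forces $\|G\|\ge\iota(\Phi_{A,b})$. Conversely, given $y\in\Phi_{A,b}(x,t)$ with $t>0$, some map $G$ of rank at most one and norm $\|y\|/\|(x,t)\|$ sends $(x,t)$ to $-y$. Points of the graph with $t=0$ are limits of points with $t>0$, so the claim follows. We conclude that

$$\rho(A,b)=\rho(\Phi_{A,b}).$$

THEOREM 7.2 (RECONDITIONING CONIC SYSTEMS). *There is an absolute constant $c''>0$ for which the following hold, for every $m\ge1$.*

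(i) *Suppose either $\dim Y=m$, or $\dim X=m$ and $Y$ is reflexive. For any closed convex cones and any $\varepsilon>0$, every system (7.1) is within $\varepsilon$ of one whose distance to ill-posedness is at least $c''\varepsilon/m$.*

(ii) *If $\dim X=m$ and $Y$ is any Banach space, the same holds with $c''\varepsilon/m^{3/2}$.*

(iii) *For some $m$-dimensional spaces $X$ and $Y$ and some cones, all nonzero data have condition number at least $c''m$. For some $m$-dimensional space $X$, with $Y=\ell_1$ and some cones, all nonzero data have condition number at least $c''m^{3/2}$.*

PROOF. Parts (i) and (ii) follow by applying Theorems 4.9 and 5.2 to $\Phi_{A,b}$, and using $m+1\le2m$ when $\dim X=m$.

For (iii), first take the spaces in (6.1), with $K_X=X$ and $K_Y=\{0\}$. For any $A$ there are unit vectors $x$ and $\nu$ such that $\|Ax\|$ and $\|A^*\nu\|$ are at most $\|A\|/(c_1m)$. The first gives $\iota(\Phi_{A,b})\le\|A\|/(c_1m)$. Choose the sign of the second so that $\langle\nu,b\rangle\ge0$. Then $\nu$ is at most $\|A^*\nu\|$ on the image of the unit ball under $\Phi_{A,b}$, which gives the same bound for $\sigma(\Phi_{A,b})$.

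Next take the space $X$ in Theorem 6.2, with $K_X=X$ and $K_Y=K$. Setting $t=0$ shows $\iota(\Phi_{A,b})\le\|A\|/(c_2m^{3/2})$. Since $s_n(b)\to0$, the argument in the proof of that theorem also shows $\sigma(\Phi_{A,b})=0$. □
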